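# Tight Energy Barrier Bounds for Overparameterized Metric Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric unfolding places users and items in a Euclidean space so that the user–item distances match observed values. Distances within either group are never observed. When all pairwise distances are available, one extra dimension is known to remove every spurious local minimum of the squared stress. What extra dimensions achieve when distances are missing has been left open, and this paper answers the question for unfolding. First, for data of dimension $d$ fitted in dimension $k$, every energy barrier has height at most $Ce^{-c\sqrt{k/d}}$, regardless of the number of points and their conditioning. Second, for every $k\ge d\ge4$ there are exact data with a spurious local minimum behind a barrier of height at least $d^{-C}e^{-C\sqrt{k/d}}$. Thus no dimension depending only on $d$ makes the landscape benign, and the exponent $\sqrt{k/d}$ is optimal. Third, with offset terms and a small quadratic penalty, every second-order critical point has stress at most $\varepsilon$ in dimension $O(d\log^2(1/\varepsilon))$. Fourth, both barrier bounds also hold for two-tower models with cosine similarity.

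## 1 Metric Unfolding

Unfolding represents users and items as points in a common space, with each user close to the items that he or she prefers. It is a classical model in psychometrics [1, 2, 3] and underlies distance-based recommender systems [4]. Exact, nondegenerate data can be unfolded algebraically [2], but the usual method is local search on a nonconvex least squares criterion, such as the squared stress [3]. The landscape of this criterion is now well understood when *all* distances among $N$ points in $\mathbb R^d$ are observed. Spurious local minima occur if the search dimension $k$ equals $d$ [5, 6]. They were shown to disappear for $k\gtrsim d+\sqrt{dN}$ [6], then for $k\ge2(d+1)$ [7], and finally for $k\ge d+1$ [8]. Experiments suggest that extra dimensions also help when distances are missing [6], but these papers leave that case open. Two partial results are reported in [7]. One missing distance can defeat $k=d+1$. If $s$ distances are missing and the points are random and isotropic, then $k\gtrsim(1+s^3)(d+\log N)$ suffices. Unfolding omits a constant fraction of the distances, so this bound says nothing about it. We show that no number of extra dimensions suffices for all unfolding problems, and we determine the rate at which extra dimensions lower the barriers around local minima.

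### 1.1 Unfolding with Extra Dimensions

Let $x_1,\dots,x_m\in\mathbb R^d$ be the users, let $y_1,\dots,y_n\in\mathbb R^d$ be the items, and put $D^\star_{ij}=|x_i-y_j|^2$. A *configuration* $Z$ consists of points $u_1,\dots,u_m,v_1,\dots,v_n\in\mathbb R^k$, where $k\ge d$. Its *stress* is
$$f(Z)=\frac1{mn}\sum_{i,j}\big(|u_i-v_j|^2-D^\star_{ij}\big)^2 .$$
A local minimizer is *spurious* if its stress is positive. The *barrier* at $Z$ is
$$b(Z)=\inf_{Z(\cdot)}\ \max_{0\le t\le1}f(Z(t))-f(Z),$$
where the infimum is over continuous paths from $Z$ to a configuration of zero stress. If $b(Z)>0$, no continuous descent from $Z$ reaches a solution, even if it may cross plateaus. Quantities of this kind govern simulated annealing [9] and are used to measure the effect of width in neural networks [10, 11].

> **Unfolding with Extra Dimensions**
>
> Is there a dimension $k$, depending only on $d$, in which $f$ never has a spurious local minimizer?
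>
> More precisely, let $H(d,k)$ be the supremum of $b(Z)$ over all $m,n$, all normalized data from $\mathbb R^d$, and all configurations $Z$ in $\mathbb R^k$. How does $H(d,k)$ decay with $k$?

Heavy overparameterization is known to fail for low-rank factorizations of semidefinite programs when the cost matrix can be designed freely [12]. Here there is no such freedom: all user–item pairs have equal weight, and the data are exact distances in dimension $d$.

### 1.2 Organization of Paper

Section 2 bounds $H(d,k)$ from above, using the low rank of $D^\star$ to compress any configuration into few dimensions. Section 3 constructs spurious minima that give a matching lower bound. Section 4 turns the compression argument into a guarantee for all second-order critical points of a regularized stress. Section 5 treats cosine similarity. Three linear algebra lemmas are proved in the supplementary materials.

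### 1.3 Notation and Assumptions

We write $\mathbb E_i$, $\mathbb E_j$ and $\mathbb E$ for averages over users, items and user–item pairs. For $m\times n$ arrays, $\langle D,D'\rangle=\mathbb E\,D_{ij}D'_{ij}$ and $\|D\|^2=\langle D,D\rangle$. Thus $f=\|D-D^\star\|^2$, where $D_{ij}=|u_i-v_j|^2$. The usual matrix norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $\sigma_k$ is the $k$th largest singular value. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** *The data are normalized so that $\|D^\star\|\le1$.*

This only fixes the unit of length. It says that placing all points at the origin gives stress at most $1$.

## 2 Barrier Upper Bounds

Fix the items, translate so that $\mathbb E_jv_j=0$, and let $M=\mathbb E_jv_jv_j^T$. Then $f=\mathbb E_i\varphi_i(u_i)$, where expanding the square gives
$$\varphi_i(u)=(|u|^2+\tau_i)^2+4u^TMu-8c_i^Tu+\text{const},\tag{1}$$
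with $\tau_i=\mathbb E_j(|v_j|^2-D^\star_{ij})$ and
$$c_i=\tfrac12\mathbb E_j(|v_j|^2-D^\star_{ij})v_j=\tfrac12\mathbb E_j(|v_j|^2-|y_j|^2)v_j+(\mathbb E_jv_jy_j^T)x_i .\tag{2}$$
All the $c_i$ therefore lie in one subspace $\mathcal C$ of dimension at most $d+1$.

Put $\lambda=-(|u|^2+\tau_i)/2$. At a local minimizer $u$ of $\varphi_i$, the gradient vanishes and the Hessian $8(M-\lambda I+uu^T)$ is positive semidefinite. Test the Hessian on a vector orthogonal to $u$ in the span of the two lowest eigenvectors of $M$. This gives
$$(M-\lambda I)u=c_i,\qquad\lambda\le\mu_2,\tag{3}$$
where $\mu_2$ is the second smallest eigenvalue of $M$. Conditions of this form are familiar from trust-region subproblems [13]. The shift $\lambda$ varies from user to user, so the solutions of (3) may span $\mathbb R^k$. They can nevertheless be moved into a small subspace at very little cost.

**Theorem 1.** *For all $k\ge d$ we have $H(d,k)\le1$. If $q\ge1$ is an integer and $k\ge(d+1)(q^2+2)+3$, then*
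$$H(d,k)\le2^{5-q}.$$

*Proof.* We use two lemmas. The first is an elementary form of the low-rank approximation of Cauchy kernels; see [14] for the general theory. The second is derived from it.

**Lemma 1.** *Let $G$ be symmetric with spectrum in $(2^{-q},1]$, and let $\mathcal C$ be a subspace of dimension at most $p$. There is a subspace $\mathcal K\supseteq\mathcal C$ of dimension at most $pq^2$ such that $\operatorname{dist}(u,\mathcal K)\le3^{-q}|u|$ whenever $(G+sI)u\in\mathcal C$ for some $s\ge0$.*

**Lemma 2.** *Let $0\preceq M\preceq I$ have second smallest eigenvalue $\mu_2$, and let $\mathcal C$ be a subspace of dimension at most $p$. There is a subspace $\mathcal K$ of dimension at most $p(q^2+1)+3$ with the following property. If $(M-\lambda I)u\in\mathcal C$ for some $\lambda\le\mu_2$, then $u$ can be joined to a point of $\mathcal K$ by a path along which the norm and the projection onto $\mathcal C$ are constant, and $u^TMu$ stays within $4\cdot2^{-q}|u|^2$ of its initial value.*

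Starting from any configuration $Z$, we build a path in five steps.

*Step 1: rescale.* The function $f(\sqrt t\,Z)=\|tD-D^\star\|^2$ is convex in $t\ge0$. Move $t$ from $1$ to a minimizer. The stress does not increase, and afterwards $\|D\|\le1$ and $f\le1$. We could continue to $t=0$ and then scale up the true configuration, keeping $f\le1$. This proves $H(d,k)\le1$.

For the second claim, stop at the minimizer and center the items. Since $\mathbb ED_{ij}=\mathbb E_i|u_i|^2+\operatorname{tr}M$, we have $M\preceq I$.

*Step 2: relax each user.* The set $\{\varphi_i\le\varphi_i(u_i)\}$ is compact and semialgebraic. It therefore has finitely many components, each compact and path connected. Move $u_i$ within its component to a point that minimizes $\varphi_i$ on that component. This point is a local minimizer of $\varphi_i$ on $\mathbb R^k$, so it satisfies (3). The stress never exceeds its value after Step 1. In particular $\|D\|\le2$, and hence $\mathbb E_i|u_i|^2\le2$.

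*Step 3: compress the users.* Move all users into the subspace $\mathcal K$ of Lemma 2, with $p=d+1$. By (1), the stress rises by at most $16\cdot2^{-q}\,\mathbb E_i|u_i|^2\le2^{5-q}$.

*Step 4: compress the items.* We have $\dim\mathcal K^\perp\ge d+1\ge2$. Rotate the $\mathcal K^\perp$ component of each item, within $\mathcal K^\perp$, onto one common line. No user–item distance changes.

*Step 5: interpolate.* At least $d$ dimensions are now unused. Place a copy $Z^\star$ of the true configuration in them. As in [15], follow the path $\sqrt{1-t}\,Z+\sqrt t\,Z^\star$. Its squared distances are $(1-t)D+tD^\star$, so the stress decreases to zero. ∎

Thus $O(d\log^2(1/\varepsilon))$ dimensions bring every barrier below $\varepsilon$. One logarithm counts the dyadic scales in the spectrum of $M$, and the other pays for accuracy within a scale. We show next that both are necessary.

## 3 Spurious Minima in Every Dimension

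Throughout this section $k\ge d\ge4$ and
$$\kappa=d\,e^{\sqrt{k/d}} .$$
Note that $k\le\kappa$. We write $O^*(t)$ for a scalar, vector or matrix of norm at most $\kappa^Ct$.

**Theorem 2.** *For every $k\ge d\ge4$ there are at most $\kappa^C$ users and items in $\mathbb R^d$, satisfying Assumption 1, for which the stress in dimension $k$ has a spurious local minimizer $Z$ with*
$$b(Z)\ge\kappa^{-C}.$$
*Moreover, every configuration of zero stress, in any dimension, is congruent to the true one.*

The construction has two parts. The first is a low-rank matrix of inner products whose best approximation by vectors of limited length has full rank. While the lengths are limited, the users are therefore pushed to span all of $\mathbb R^k$. The second is a set of three items that enforces the length limit for as long as the users span $\mathbb R^k$. Each part holds the other in place.

*Proof.* Let $r=k-2$. The first part is supplied by the following lemma. Property (b) plays the role of a positive semidefinite stress matrix in rigidity theory [16].

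**Lemma 3.** *There are invertible $r\times r$ matrices $A,B,R$, positive numbers $\pi_i,\pi'_j$, and vectors $\xi_i,\zeta_j\in\mathbb R^{d-3}$, for $1\le i,j\le r$, with the following properties. Here $a_i$ and $b_j$ denote the rows of $A$ and $B$.*

*(a) $a_i^Tb_j+R_{ij}=\xi_i^T\zeta_j$, $\ |\xi_i|^2\ge|a_i|^2+9$, and $|\zeta_j|\le|b_j|$.*

*(b) For all vectors $u_i,v_j$ in any Euclidean space,*
$$2\sum_{i,j}R_{ij}u_i^Tv_j\le\sum_i\pi_i|u_i|^2+\sum_j\pi'_j|v_j|^2,$$
*with equality when $u_i=a_i$ and $v_j=b_j$.*

*(c) The matrices $A,B,R$, their inverses, and all $\pi_i,\pi'_j,\xi_i$ are $O^*(1)$.*

**The instance.** Define $h_i\ge1$ and $s_j\ge0$ by
$$9h_i^2=|\xi_i|^2-|a_i|^2,\qquad s_j^2=|b_j|^2-|\zeta_j|^2 .$$
The table gives the true points in $\mathbb R^2\times\mathbb R\times\mathbb R^{d-3}$ and a configuration $Z^\circ$ in $\mathbb R^2\times\mathbb R^r=\mathbb R^k$. The index $\omega$ ranges over $\{\pm1\}^2$, and the integer $L$ is chosen below.

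| Point | Copies | True position | Position in $Z^\circ$ |
|---|---|---|---|
| user $(i,\omega)$ | $1$ | $(2h_i\omega_1,\,2h_i\omega_2;\ 0;\ \xi_i)$ | $(h_i\omega_1,\,4h_i\omega_2;\ a_i)$ |
| item $j$ | $1$ | $(0,0;\ s_j;\ \zeta_j)$ | $(0,0;\ b_j)$ |
| anchor user | $L$ | $0$ | $0$ |
| anchor item | $L$ | $0$ | $0$ |
| items $g_\pm$ | $L$ each | $(1,\pm2;\ 0;\ 0)$ | $(2,\pm1;\ 0)$ |
| item $g_0$ | $L$ | $(1,0;\ \sqrt3;\ 0)$ | $(2,0;\ 0)$ |

Copies are separate variables and may move independently. Call the points in the first two rows *ordinary*, and call a user–item pair *soft* if both of its points are ordinary.

Every point has the same norm in the two columns. Every user–item pair that is not soft has the same inner product in the two columns. By Lemma 3(a), the squared distances $D^\circ$ of $Z^\circ$ therefore satisfy
$$D^\circ-D^\star=2R_{ij}\ \text{ on the soft pair }((i,\omega),j),\qquad D^\circ=D^\star\ \text{ on all other pairs}.\tag{4}$$

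We normalize at the end. For now, define
$$\Phi(Z)=\sum_{\text{all pairs}}(D-D^\star)^2,\qquad\Delta(Z)=\sum_{\text{soft pairs}}(D-D^\circ)^2,$$
and let $\Phi^\circ=\Phi(Z^\circ)=16\|R\|_F^2$.

Let $\mathbf U^\circ$ be the $4r\times k$ matrix whose rows are the ordinary users of $Z^\circ$. Let $\mathbf V^\circ$ be the $k\times k$ matrix whose rows are $g_+$, $g_-$ and the ordinary items of $Z^\circ$. Summing over $\omega$ shows that the first two columns of $\mathbf U^\circ$ are orthogonal to each other and to all the other columns. Hence $\sigma_k(\mathbf U^\circ)\ge\min\{1,\sigma_r(A)\}$. Since $\mathbf V^\circ$ is block diagonal, $\sigma_k(\mathbf V^\circ)\ge\min\{1,\sigma_r(B)\}$. Consequently
$$\gamma:=\min\big\{1,\ \|R\|_F,\ \sigma_k(\mathbf U^\circ\mathbf V^{\circ T})\big\}\ge\kappa^{-C}.$$

**The main inequality.** We claim that, for a suitable $L=O^*(1)$, every configuration $Z$ in $\mathbb R^k$ satisfies
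$$\Delta(Z)\le\gamma^2\quad\Longrightarrow\quad\Phi(Z)\ge\Phi^\circ+\Delta(Z)-\gamma^2/8 .\tag{5}$$
Since $\gamma\le1$, we may assume $\Phi(Z)\le\Phi^\circ+1$. Put $\eta=((\Phi^\circ+1)/L)^{1/4}$. The exponents hidden in $O^*(\eta)$ below do not depend on $L$. By taking $L$ of the order of a large fixed power of $\kappa$, we can make these errors smaller than any prescribed power of $1/\kappa$.

*Norms and inner products.* Divide the copies into $L$ groups, each containing one copy of each of the five repeated points. Assign to a group the pairs that lie within it or join it to an ordinary point. Different groups receive disjoint sets of pairs. So for some group, all assigned pairs satisfy $|D-D^\star|\le\eta^2$. From now on we use only this group and the ordinary points.

Translate the anchor item to the origin. The anchor user then has norm at most $\eta$. The distances to the two anchors show that every point has the same squared norm as in $Z^\circ$, up to $O^*(\eta)$. Polarization then gives, for an ordinary user $u$,
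$$u^Tg=u^{\circ T}g^\circ+O^*(\eta)\qquad\text{for }g\in\{g_+,g_-,g_0\},\tag{6}$$
$$u^Tv=u^{\circ T}v^\circ-\tfrac12(D-D^\circ)+O^*(\eta)\qquad\text{for an ordinary item }v.\tag{7}$$

*The users span the space.* Define $\mathbf U,\mathbf V$ from $Z$ as we defined $\mathbf U^\circ,\mathbf V^\circ$ from $Z^\circ$. By (6), (7) and $\Delta\le\gamma^2$,
$$\|\mathbf U\mathbf V^T-\mathbf U^\circ\mathbf V^{\circ T}\|_F\le\gamma/2+O^*(\eta)\le3\gamma/4 .$$
Hence $\sigma_k(\mathbf U\mathbf V^T)\ge\gamma/4$. As $\mathbf V=O^*(1)$, it follows that $\sigma_k(\mathbf U)\ge\kappa^{-C}$. The matrix $\mathbf U$ has exactly $k$ columns, so
$$|w|\le\kappa^C|\mathbf Uw|\qquad\text{for all }w\in\mathbb R^k.\tag{8}$$
This is the only step that uses the dimension of $Z$.

*The three items are locked.* In $Z^\circ$ we have $g_++g_-=2g_0$. By (6), $\mathbf U(g_++g_--2g_0)=O^*(\eta)$, and so (8) gives $g_++g_-=2g_0+O^*(\eta)$. Up to $O^*(\eta)$ we also have $|g_\pm|^2=5$ and $|g_0|^2=4$. It follows that $(g_++g_-)/4$ and $(g_+-g_-)/2$ are within $O^*(\eta)$ of an orthonormal pair. Take this pair as the first two coordinate axes.

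By (6), the first two coordinates of user $(i,\omega)$ are $(h_i\omega_1,4h_i\omega_2)+O^*(\eta)$. Let a prime denote the remaining coordinates of a point. The norm estimates give
$$|u'_{i\omega}|^2=|a_i|^2+O^*(\eta),\qquad|v'_j|^2\le|b_j|^2+O^*(\eta).$$

*The soft pairs cannot improve.* The first two coordinates of the users cancel, up to $O^*(\eta)$, in a sum over $\omega$. Applying Lemma 3(b) for each $\omega$, we obtain
$$\sum_{\omega,i,j}R_{ij}u_{i\omega}^Tv_j=\sum_{\omega,i,j}R_{ij}(u'_{i\omega})^Tv'_j+O^*(\eta)\le\sum_{\omega,i,j}R_{ij}a_i^Tb_j+O^*(\eta).$$
By (7), this says that $\sum_{\rm soft}R_{ij}(D-D^\circ)\ge-\kappa^C\eta$. Using (4),
$$\Phi(Z)\ge\sum_{\rm soft}(D-D^\circ+2R_{ij})^2\ge\Delta(Z)+\Phi^\circ-4\kappa^C\eta .$$
This proves (5).

**The local minimizer.** Sublevel sets of $\Phi$ are compact modulo translations, so $\Phi$ attains its minimum over $\{\Delta\le\gamma^2\}$ at some $Z$. This set contains $Z^\circ$. Together with (5), this gives
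$$0<\Phi^\circ-\gamma^2/8\le\Phi(Z)\le\Phi^\circ .$$
Wherever $\Delta=\gamma^2$, inequality (5) gives $\Phi\ge\Phi^\circ+7\gamma^2/8$. Hence $\Delta(Z)<\gamma^2$, and $Z$ is a spurious local minimizer. Every configuration of zero stress has $\Delta=\Phi^\circ>\gamma^2$. Any path from $Z$ to such a configuration crosses $\{\Delta=\gamma^2\}$, and so it raises $\Phi$ by at least $7\gamma^2/8$.

**Uniqueness and normalization.** For each standard basis vector $e_l$ of $\mathbb R^d$, add one user and one item with true position $\delta e_l$, and put them at the origin in $Z^\circ$. Keep the definition of $\Delta$ and the number $\Phi^\circ$ unchanged. The new terms of $\Phi$ are nonnegative, so (5) still holds. For small $\delta>0$ they add at most $\gamma^2/8$ to $\Phi(Z^\circ)$. The preceding paragraph then gives a spurious local minimizer with a barrier of at least $3\gamma^2/4$.

Now consider a configuration of zero stress in any dimension. A user and an item with the same true position must coincide. The anchors and the new points therefore form a congruent copy of the simplex $\{0,\delta e_1,\dots,\delta e_d\}$. Every other point has the correct distances to all vertices of this simplex. These distances determine its projection onto the affine hull of the simplex, and force its distance from that hull to be zero. The configuration is thus congruent to the true one.

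Finally, rescale so that $\max D^\star_{ij}=1$. Passing from $\Phi$ to the normalized stress divides by $mn$ times the square of the original $\max D^\star_{ij}$. This factor is $O^*(1)$, so the barrier is at least $\kappa^{-C}$. ∎

The repeated points are only a convenience. Replacing $D^\star$ by $\widetilde D^\star$ changes $\sqrt f$ by at most $\|D^\star-\widetilde D^\star\|$ at every configuration. The strict inequalities above survive a small change of this kind. Hence spurious minima with positive barriers occur for an open set of true configurations in $\mathbb R^d$.

Combining Theorem 2 with Theorem 1, taken at the largest admissible $q$, answers the questions of Section 1.1.

**Theorem 3.** *For all $k\ge d\ge4$,*
$$d^{-C}e^{-C\sqrt{k/d}}\ \le\ H(d,k)\ \le\ Ce^{-c\sqrt{k/d}} .$$
*No dimension $k$ depending only on $d$ rules out spurious local minima. For $0<\varepsilon\le d^{-2C}$, the smallest dimension with $H(d,k)\le\varepsilon$ is $\Theta(d\log^2(1/\varepsilon))$.*

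## 4 Regularized Unfolding

A descent method can be stopped by a barrier of any height. We now modify the objective so that no climbing is needed to reach small stress. Give each user an offset $\alpha_i\in\mathbb R$ and each item an offset $\beta_j\in\mathbb R$. In this section, let
$$D_{ij}=|u_i-v_j|^2+\alpha_i^2+\beta_j^2,\qquad f_\varepsilon=\|D-D^\star\|^2+\varepsilon\,\mathbb E|u_i-v_j|^2 .$$
These $D_{ij}$ are the squared distances between the points $(u_i,\alpha_i,0)$ and $(v_j,0,\beta_j)$. The output is therefore still an ordinary unfolding, in $\mathbb R^{k+2}$. A *second-order critical point* is a point where the gradient vanishes and the Hessian is positive semidefinite.

**Theorem 4.** *Let $0<\varepsilon\le1$, let $q$ be an integer with $2^q>8/\varepsilon$, and let $k\ge2(d+1)q^2+2$. Then every second-order critical point of $f_\varepsilon$ satisfies $\|D-D^\star\|^2\le\varepsilon$.*

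*Proof.* We show that the configuration is nearly contained in a hyperplane. We then apply a quantitative version of the standard argument that rank-deficient second-order critical points are optimal [17].

Let $W=D-D^\star$. Stationarity under a common rescaling of all variables gives $2\langle W,D\rangle+\varepsilon\mathbb E|u_i-v_j|^2=0$. Hence
$$\langle W,D\rangle\le0\qquad\text{and}\qquad\|D\|\le1.\tag{9}$$
The first and second derivatives in $\alpha_i$ give $\alpha_i\mathbb E_jW_{ij}=0$ and $\mathbb E_jW_{ij}+2\alpha_i^2\ge0$. Together these imply $\mathbb E_jW_{ij}\ge0$.

Let $\bar u,\bar v$ be the means of the users and items, and let $M$ be the covariance matrix of the items. By (9), $M\preceq I$. Stationarity in $u_i$ reads $\mathbb E_j(W_{ij}+\varepsilon/2)(u_i-v_j)=0$. Expanding it gives
$$\Big(M+\big(\tfrac\varepsilon4+\tfrac12\mathbb E_jW_{ij}\big)I\Big)(u_i-\bar v)=\tfrac12\mathbb E_j\big(|v_j-\bar v|^2+\beta_j^2-D^\star_{ij}\big)(v_j-\bar v).$$
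As in (2), the right-hand sides lie in one subspace of dimension at most $d+1$. The matrix $G=(M+\frac\varepsilon4I)/2$ has spectrum in $(2^{-q},1]$. Lemma 1 therefore gives a subspace $\mathcal K_1$ of dimension at most $(d+1)q^2$ with
$$\operatorname{dist}(u_i-\bar v,\mathcal K_1)\le3^{-q}|u_i-\bar v|\qquad\text{for all }i.$$
Exchanging the roles of users and items gives such a subspace $\mathcal K_2$ for the vectors $v_j-\bar u$.

By the assumption on $k$, there is a unit vector $w$ orthogonal to $\mathcal K_1$, $\mathcal K_2$ and $\bar u-\bar v$. Put $\nu_{ij}=w^T(u_i-v_j)$. Then
$$|\nu_{ij}|\le3^{-q}\big(|u_i-\bar v|+|v_j-\bar u|\big).$$
By Jensen's inequality and (9), both $\mathbb E_i|u_i-\bar v|^4$ and $\mathbb E_j|v_j-\bar u|^4$ are at most $1$. Hence $(\mathbb E\nu_{ij}^4)^{1/2}\le4\cdot9^{-q}$.

For a coordinate $l\le d$, move $u_i$ to $u_i+tx_{il}w$ and $v_j$ to $v_j+ty_{jl}w$. The coefficient of $t^2$ in $f_\varepsilon$ is
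$$\mathbb E\,(4\nu_{ij}^2+2W_{ij}+\varepsilon)(x_{il}-y_{jl})^2,$$
and it must be nonnegative. Summing over $l$ gives
$$-\langle W,D^\star\rangle\le\tfrac\varepsilon2\,\mathbb ED^\star_{ij}+2\,\mathbb E\nu_{ij}^2D^\star_{ij}.\tag{10}$$
By (9), (10) and the Cauchy–Schwarz inequality,
$$\|W\|^2=\langle W,D\rangle-\langle W,D^\star\rangle\le\varepsilon/2+8\cdot9^{-q}\le\varepsilon .\qquad∎$$

For comparison, drop the offsets and the penalty, and average (10) over an orthonormal basis of vectors $w$. This is the argument of [6, Lemma 3.3], and a similar one appears in [18]. It gives $f\le2/k$, and so asks for dimension of order $1/\varepsilon$. For fixed $d$, Theorem 4 reduces this to order $\log^2(1/\varepsilon)$.

## 5 Cosine Similarity

Two-tower models often normalize their embeddings. Let $x_i,y_j$ be unit vectors in $\mathbb R^{d+1}$, and consider the loss
$$\mathbb E\,(u_i^Tv_j-x_i^Ty_j)^2$$
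over unit vectors $u_i,v_j\in\mathbb R^{k+1}$. Define $H_{\cos}(d,k)$ as before, using this loss and paths of unit vectors.

**Theorem 5.** *For all $k\ge d\ge4$,*
$$d^{-C}e^{-C\sqrt{k/d}}\ \le\ H_{\cos}(d,k)\ \le\ Ce^{-c\sqrt{k/d}} .$$

*Proof.* The loss is at most $4$ and the sphere is connected, so $H_{\cos}\le4$.

With the items fixed, the loss of user $i$ is $u^TMu-2c_i^Tu+\text{const}$. Here $M=\mathbb E_jv_jv_j^T\preceq I$, and the vectors $c_i=(\mathbb E_jv_jy_j^T)x_i$ lie in a subspace of dimension at most $d+1$. A local minimizer on the sphere satisfies $(M-\lambda I)u=c_i$ for some $\lambda$, with $M-\lambda I$ positive semidefinite on $u^\perp$. Thus (3) holds. Carry out Step 2 of Theorem 1 on the sphere, followed by Steps 3 to 5, which preserve unit norms. If $k\ge(d+1)(q^2+2)+3$, then Step 4 leaves $d+1$ dimensions unused, as Step 5 now requires. We obtain $H_{\cos}(d,k)\le4\cdot2^{-q}$, which proves the upper bound.

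For the lower bound, take the instance in the table of Section 3. Map its true points and $Z^\circ$ to the respective spheres by
$$\iota(z)=\big(\theta z,\sqrt{1-\theta^2|z|^2}\big),$$
with $\theta>0$ small. For a spherical configuration, let $\widetilde D$ be its array of squared Euclidean distances divided by $\theta^2$. The arrays of the two mapped configurations are $\widetilde D^\star=D^\star+O^*(\theta^2)$ and $D^\circ+O^*(\theta^2)$. Put
$$\widetilde\Phi=\sum_{\text{all pairs}}(\widetilde D-\widetilde D^\star)^2,\qquad\widetilde\Delta=\sum_{\text{soft pairs}}(\widetilde D-D^\circ)^2 .$$
The cosine loss equals $\theta^4\widetilde\Phi/(4mn)$.

A path from $\iota(Z^\circ)$ to zero loss starts with $\widetilde\Phi=\Phi^\circ+O^*(\theta^2)$. For small $\theta$ it passes through a configuration with $\widetilde\Delta=\gamma^2/2$. If $\widetilde\Phi\le\Phi^\circ+1$ there, then all points lie within $O^*(\theta)$ of the first user, and their components along that user's vector differ by $O^*(\theta^2)$. Project onto the orthogonal complement of this vector and divide by $\theta$. The result is a configuration in $\mathbb R^k$ with $D=\widetilde D+O^*(\theta^2)$. Applying (5) to it gives
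$$\widetilde\Phi\ge\Phi^\circ+3\gamma^2/8-\kappa^C\theta^2 .$$
Take $1/\theta$ to be a large fixed power of $\kappa$. In either case $\widetilde\Phi$ has risen by at least $\gamma^2/4$, so the loss has risen by at least $\kappa^{-C}$. ∎

## 6 Future Work

Theorems 1 and 4 hold for every $d\ge1$, but our lower bound needs $d\ge4$. Whether the same rate holds for $d\le3$ remains open, as do the constant in the exponent and the need for the factor $d^{-C}$. The construction of Section 3 does not apply to the objective of Section 4, because the offsets release the three locked items. It is therefore possible that Theorem 4 holds in fewer dimensions. Finally, our arguments use exact distances for all user–item pairs. With noisy or sampled distances the vectors in (2) lie at best near a small subspace, and it would be useful to know how much of the rate survives.

## References

[1] C. H. Coombs. Psychological scaling without a unit of measurement. *Psychological Review*, 57, 1950.

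[2] P. H. Schönemann. On metric multidimensional unfolding. *Psychometrika*, 35, 1970.

[3] M. J. Greenacre and M. W. Browne. An efficient alternating least-squares algorithm to perform multidimensional unfolding. *Psychometrika*, 51, 1986.

[4] M. Khoshneshin and W. N. Street. Collaborative filtering via Euclidean embedding. *RecSys*, 2010.

[5] M. Song, D. Gonçalves, W. Jung, C. Lavor, A. Mucherino and H. Wolkowicz. On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. *Linear Algebra and its Applications*, 727, 2025.

[6] C. Criscitiello, A. D. McRae, Q. Rebjock and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. *Mathematical Programming*, 2026. arXiv:2507.15662.

[7] C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799, 2026.

[8] L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531, 2026.

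[9] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13, 1988.

[10] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

[11] L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

[12] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization*, 30, 2020.

[13] J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 4, 1994.

[14] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

[15] K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *Journal für die reine und angewandte Mathematik*, 553, 2002.

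[16] R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 66, 1982.

[17] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20, 2010.

[18] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

[19] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

## 7 Supplementary Materials

### 7.1 Proof of Lemma 1

For $a=1,\dots,q$, let $\Pi_a$ be the spectral projector of $G$ for the interval $(2^{-a},2^{1-a}]$, and let $m_a$ be the midpoint of this interval. Define
$$\mathcal K=\operatorname{span}\{G^l\Pi_az:\ z\in\mathcal C,\ 1\le a\le q,\ 0\le l<q\}.$$
This subspace contains $\mathcal C$ and has dimension at most $pq^2$.

Suppose that $(G+sI)u=z\in\mathcal C$ with $s\ge0$, and put
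$$J=\sum_a\frac{m_aI-G}{m_a+s}\,\Pi_a .$$
Each interval has half-length $m_a/3$, so $\|J\|_{\rm op}\le1/3$. Also $(I-J)u=\sum_a\Pi_az/(m_a+s)$. Therefore
$$u-J^qu=\sum_{l=0}^{q-1}J^l(I-J)u=\sum_a\sum_{l=0}^{q-1}\frac{(m_aI-G)^l\,\Pi_az}{(m_a+s)^{l+1}}\in\mathcal K,$$
and $|J^qu|\le3^{-q}|u|$. ∎

### 7.2 Proof of Lemma 2

Choose an orthonormal eigenbasis of $M$, and use it to split the space into three orthogonal invariant parts:

- $\mathcal E_0$ is spanned by one eigenvector with the smallest eigenvalue.
- $\mathcal E_1$ is spanned by the other eigenvectors with eigenvalue at most $\mu_2+2^{-q}$.
- $\mathcal E_2$ is spanned by the rest.

Let $u^{(a)}$ and $\mathcal C_a$ be the projections of $u$ and $\mathcal C$ onto $\mathcal E_a$. Put $\mathcal K_1=\mathcal C_1$. On $\mathcal E_2$, the matrix $G=M-\mu_2I$ has spectrum in $(2^{-q},1]$, and
$$\big(G+(\mu_2-\lambda)I\big)u^{(2)}\in\mathcal C_2 .$$
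Lemma 1 gives a subspace $\mathcal K_2$, independent of $u$, with $\mathcal C_2\subseteq\mathcal K_2\subseteq\mathcal E_2$, $\dim\mathcal K_2\le pq^2$ and $\operatorname{dist}(u^{(2)},\mathcal K_2)\le3^{-q}|u|$.

For $a=1,2$, let $\mathcal N_a$ be the orthogonal complement of $\mathcal K_a$ in $\mathcal E_a$. If $\mathcal N_a\ne\{0\}$, fix a line in it. Let $\mathcal K$ be the sum of $\mathcal E_0$, $\mathcal K_1$, $\mathcal K_2$ and these lines. Its dimension is at most $p(q^2+1)+3$.

Rotate the $\mathcal N_a$ component of $u$, within $\mathcal N_a$, onto the chosen line. If $\dim\mathcal N_a\le1$, no motion is needed. The path ends in $\mathcal K$ and preserves the norm of each $u^{(a)}$. It also preserves the projection onto $\mathcal C$, because $\mathcal N_1$ and $\mathcal N_2$ are orthogonal to $\mathcal C$.

On $\mathcal E_1$ the eigenvalues of $M$ lie in an interval of length $2^{-q}$, so this part of $u^TMu$ changes by at most $2^{-q}|u|^2$. On $\mathcal E_2$ the vector stays within $2\cdot3^{-q}|u|$ of its starting point, so this part changes by at most $4\cdot3^{-q}|u|^2$. For $q\ge1$ the sum is at most $4\cdot2^{-q}|u|^2$. ∎

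### 7.3 Proof of Lemma 3

Split $\{1,\dots,r\}$ into $d-3$ nonempty blocks of size at most $\lceil r/(d-3)\rceil\le5k/d$. It suffices to treat one block, of size $N$, with scalar $\xi_i$ and $\zeta_j$. The lemma then follows by taking block diagonal matrices and giving each block its own coordinate of $\mathbb R^{d-3}$.

We use geometrically spaced nodes, as in Newman's approximation of $|x|$ [19]. Let
$$t_i=e^{i/\sqrt N}\quad(1\le i\le N),\qquad T=\operatorname{diag}(t_i),\qquad P_{ij}=\frac1{t_i+t_j}.$$
The Cauchy matrix $P$ is the Gram matrix of the functions $s\mapsto e^{-t_is}$ in $L^2(0,\infty)$, so it is positive definite. It satisfies $\|P\|_{\rm op}\le N$ and
$$TP+PT=\mathbf 1\mathbf 1^T.\tag{11}$$
Cauchy's determinant formula gives
$$(P^{-1})_{ii}=2t_i\prod_{j\ne i}\Big(\frac{t_i+t_j}{t_i-t_j}\Big)^2=2t_i\prod_{j\ne i}\coth^2\frac{|i-j|}{2\sqrt N}.$$
The function $\log\coth$ is positive and decreasing on $(0,\infty)$, with integral $\pi^2/8$. The logarithm of the last product is therefore at most
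$$4\sum_{l\ge1}\log\coth\frac l{2\sqrt N}\le\pi^2\sqrt N .$$
Hence $\|P^{-1}\|_{\rm op}\le\operatorname{tr}P^{-1}\le2Ne^{(1+\pi^2)\sqrt N}$. Since $N\le5k/d$, the matrices $T$, $P$ and their inverses are all $O^*(1)$.

Write $T^{-1}PT^{-1}=QFQ^T$, with $Q$ orthogonal and $F$ positive diagonal. Define
$$A=T^{-1}P^{1/2},\qquad B=F^{-1/2}Q^TP^{1/2},\qquad R=TQF^{1/2},\qquad\pi_i=t_i^2,\qquad\pi'_j=F_{jj}.$$
These quantities and their inverses are $O^*(1)$.

For matrices $U,V$ with rows $u_i,v_j$,
$$\sum_i\pi_i|u_i|^2+\sum_j\pi'_j|v_j|^2-2\sum_{i,j}R_{ij}u_i^Tv_j=\|TU-QF^{1/2}V\|_F^2 .$$
The right-hand side is nonnegative. It vanishes at $(U,V)=(A,B)$, because $TA=P^{1/2}=QF^{1/2}B$. This proves (b).

By (11),
$$AB^T+R=T^{-1}\big(P+T^2QFQ^T\big)QF^{-1/2}=T^{-1}(PT+TP)T^{-1}QF^{-1/2}=\xi\zeta^T,$$
where, for any $\Gamma>0$,
$$\xi=\Gamma\,T^{-1}\mathbf 1,\qquad\zeta=\Gamma^{-1}F^{-1/2}Q^TT^{-1}\mathbf 1 .$$
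We have $\xi_i\ge\Gamma e^{-\sqrt N}$ and $\zeta_j=O^*(1/\Gamma)$. We also have $|a_i|\le\|A\|_{\rm op}$ and $|b_j|\ge1/\|B^{-1}\|_{\rm op}$. Taking $\Gamma$ to be a sufficiently large fixed power of $\kappa$ gives the inequalities in (a) and completes (c). ∎
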